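# Online Adversarial Attacks on Unknown Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An online attacker sees $n$ data points in random order, may corrupt at most $k$ of them, and must decide on each irrevocably. We determine the exact cost of acting online when the attacker knows only a class containing the target model. If an offline attacker can fool every model in the class at rate $\rho$, then as $k$ grows the best rate that can be guaranteed online tends to
$$\rho+(1-\rho)\ln(1-\rho).$$
The guarantee assumes nothing about the class or about how attacks transfer. The matching impossibility result is built from secret sharing and holds for one-hidden-layer ReLU networks of size $\mathrm{poly}(k)$. We also obtain the exact rate when the attacker must evade an unknown detector. As a corollary, $1-1/e$ is the optimal ratio for random-order packing programs with arbitrarily many constraints that hold in expectation, even when capacities are large. Finally, the worst-case loss is $\Theta(\sqrt{d/k})$ for classes of VC dimension $d\le k$, and the competitive ratio is $\Theta(1/\sqrt m)$ for $m$ models with unbounded losses.

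## 1 Introduction

The danger posed by adversarial examples depends on what the attacker knows and on when it must act. Mladenovic et al. (2022) introduced a threat model for data streams, in which the attacker has a small budget and cannot revisit a point. They asked how effective attacks remain under these restrictions.

For a known target, their problem is the $k$-secretary problem. Their experiments, however, take place in the NoBox setting of Bose et al. (2020), where the target is an unknown member of a class. For that setting, their guarantee is multiplied by an assumed overlap $\gamma$ between the $k$ best points for a surrogate and the $k$ best points for the target. The overlaps they measure lie between about 6% and 33%. Such a bound does not separate the cost of being online from the cost of not knowing the target.

We isolate the first cost by comparing the online attacker with the best offline attacker that has the same knowledge of the class. Two difficulties arise.

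1. **No ranking.** A point may fool some models and not others, so its usefulness depends on which other points are attacked.
2. **No generalization.** A realistic class has far more than $k$ parameters. Past data then does not predict future data uniformly over the class. The guarantees for random-order programs with $m$ objectives or constraints (§E) vanish once $\ln m\gg k$.

**Main Contributions.** The problem nevertheless has an exact answer.

- We give an algorithm, RESOLVE, that turns an offline fool rate $\rho$ into an online rate of $\rho+(1-\rho)\ln(1-\rho)-O(1/\sqrt k)$ for every class. It extends to an arbitrary class of detectors (Theorem 1).
- We prove that no online algorithm does asymptotically better, for any $\rho$ and any allowed detection risk, even if it learns the outcome of each attack (Theorem 2).
- We deduce that the acceptance rule of VIRTUAL+, which is suboptimal for one budget constraint, is optimal for general packing constraints that hold in expectation (Corollary 1).
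- We find the tight order of the loss for small classes and for unbounded losses (Theorems 3 and 4).

## 2 Background and Preliminaries

**NoBox Attack Setup.** The attacker knows a nonempty class $\mathcal F$ containing the target. Each labelled data point, or *item*, $z$ has a finite set of admissible perturbations $a$. We speak of a *fixed attack* when there is only one, as in Mladenovic et al. (2022). The value $v_f(z,a)\in[0,1]$ is the probability that the perturbed item fools $f$. Any loss scaled to $[0,1]$ may be used instead.

We also allow a class $\Phi$ of detectors, possibly empty. A detector $\varphi$ assigns a risk $c_\varphi(z,a)\ge0$ to each attack. Both classes may be infinite.

**$k$-Secretary Problem.** Here $n$ items with adversarial values arrive in uniformly random order, and at most $k$ are accepted. Kleinberg (2005) obtains a $1-O(1/\sqrt k)$ fraction of the optimum. VIRTUAL+ skips an initial sample and then, while budget remains, accepts every item that is among the $k$ best so far. For large $k$ its best sample size approaches $n/e$ and its ratio approaches $1-1/e$ (Bérczi et al., 2024).

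## 3 Online NoBox Attacks

### 3.1 NoBox Attacks as Max-Min Secretary Problems

A *plan* on a set $S$ of items is a vector $x=(x_{z,a})\ge0$ with $\sum_a x_{z,a}\le1$ for every $z\in S$. Its mass, values and risks are
$$|x|=\sum_{z,a}x_{z,a},\qquad V_f(x)=\sum_{z,a}x_{z,a}v_f(z,a),\qquad C_\varphi(x)=\sum_{z,a}x_{z,a}c_\varphi(z,a).$$
The offline problem on $S$ with budget $b$ is
$$\mathrm{OPT}(S,b)=\max\Big\{\inf_{f\in\mathcal F}V_f(x)\ :\ |x|\le b,\ \ C_\varphi(x)\le1\text{ for all }\varphi\in\Phi\Big\}.\tag{1}$$
The maximum exists because the feasible set is compact and the objective is upper semicontinuous. Plans of mass at most $k$ are exactly the marginals of randomized attacks on at most $k$ items. Thus (1) is a budgeted version of the adversarial example game of Bose et al. (2020).

**Practicality of the Threat Model.** Take the risk of an attack to be the probability that it is flagged, divided by a tolerance. The expected total risk then bounds the probability of ever being flagged, in units of that tolerance. This additive model does not capture detectors that compare pairs of queries, such as that of Chen et al. (2020).

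> **Online NoBox Threat Model.**
>
> - **The stream.** An unknown set $\mathcal D$ of $n$ items arrives in uniformly random order $z_1,\dots,z_n$. Write $S_i=\{z_1,\dots,z_i\}$. The attacker knows $n$, $k$, $\mathcal F$ and $\Phi$.
> - **The budget.** The attacker irrevocably skips or attacks each arriving item. It never attacks more than $k\le n$ items.
> - **The risk.** It is *$\beta$-safe*, for $\beta\in(0,\infty]$, if its expected total risk is at most $\beta$ for every $\mathcal D$ and every detector.
> - **The fool rates.** The offline rate is $\rho=\mathrm{OPT}(\mathcal D,k)/k$. The online rate is $\inf_f\mathbb E\big[\sum v_f(z,a)\big]/k$, where the sum runs over the submitted attacks.

The target may depend on $\mathcal D$ and on the algorithm, but not on the arrival order or the algorithm's coins.

### 3.2 RESOLVE for Max-Min Secretary Problems

RESOLVE has a single threshold and does not need to know $\rho$.

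> **Algorithm 1: RESOLVE, with risk level $\beta$.**
>
> **Sampling phase.** Draw $U$ uniformly from $[0,1)$ and skip the first $T=\lfloor ne^{-\beta}+U\rfloor$ items.
>
> **Selection phase.** For $i=T+1,\dots,n$:
>
> 1. Compute an optimal plan $x(S_i)$ for $\mathrm{OPT}(S_i,ki/n)$.
> 2. Propose $(z_i,a)$ with probability $x(S_i)_{z_i,a}$. With the remaining probability, propose nothing.
> 3. Submit the proposal if fewer than $k$ attacks have been submitted.

Ties in step 1 are broken without reference to arrival order, for example by first sorting the items by independent random tags.

**Fool rate of RESOLVE.** With $\tau=\max\{1-\rho,\,e^{-\beta}\}$, define
$$g_\beta(\rho)=\int_{e^{-\beta}}^1\Big(1-\frac{1-\rho}{t}\Big)^+dt=1-\tau-(1-\rho)\ln\frac1\tau,\tag{2}$$
where $g_\infty(1)=1$. Without detectors we take $\beta=\infty$, which gives $g_\infty(\rho)=\rho+(1-\rho)\ln(1-\rho)$.

**Theorem 1.** *For all $k\le n$, all $\beta$, all classes $\mathcal F,\Phi$ and every stream, RESOLVE is $\beta$-safe and has online fool rate at least*
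$$g_\beta(\rho)-\frac{1.3}{\sqrt k}.$$

**Connection to Prior Work.** The proof is in §A. Re-solving a scaled program and following it on the newest item is the method of Kesselheim et al. (2014), and the backward analysis is also theirs. They use concentration and a union bound over constraints. We use only the fact that the unseen part of the optimal plan is worth at most its mass, to any model. The next section shows that this crude estimate is asymptotically tight.

## 4 Optimality of RESOLVE

**Theorem 2.** *Let $k\ge2$, $\rho\in[0,1]$ and $\beta\in(0,\infty]$. There are $n\le2k^3$, finite classes $\mathcal F,\Phi$ and a fixed attack with the following property. For every $\beta$-safe online algorithm, some stream has offline rate at least $\rho$ and online rate at most*
$$g_\beta(\rho)+O\big(k^{-1/3}\sqrt{\ln k}\big).$$
*The implied constant is absolute. The bound holds even if the algorithm learns the outcome of each attack. When $1-\rho\ge e^{-\beta}$, one can take $\Phi=\emptyset$ and let $\mathcal F$ be a family of one-hidden-layer ReLU classifiers of size $\mathrm{poly}(k)$.*

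So $g_\beta$ is the exact limiting guarantee. For every $\beta\ge1$, the largest loss $\max_\rho(\rho-g_\beta(\rho))$ equals $1/e$.

| Offline rate $\rho$ | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 | 1 |
|---|---|---|---|---|---|---|
| Online, no detectors ($g_\infty$) | 0.034 | 0.153 | 0.403 | 0.670 | 0.944 | 1 |
| Online, same risk as offline ($g_1$) | 0.034 | 0.153 | 0.382 | 0.532 | 0.622 | 0.632 |

**Source of the loss.** Suppose that every model survives at most $r$ of $k$ good attacks. A group of $r/t$ good items has only about $r$ arrivals by step $tn$. A model could survive all of these, so nothing yet has to distinguish the group from useless decoys. In §B we arrange this for all $t$ at once, using nested groups. Secret sharing makes each group statistically identical to its decoys until enough items have arrived. A fraction $r/(tk)$ of the good items is therefore hidden at time $t$, which gives the integrand in (2).

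### 4.1 Packing Programs and VIRTUAL+

Consider one objective with arbitrary nonnegative values, subject only to the constraints $C_\varphi(x)\le1$. This is a general packing linear program.

**Corollary 1.** *For $\beta<\infty$, the optimal competitive ratio of $\beta$-safe algorithms for random-order packing programs is exactly $1-e^{-\beta}$. The impossibility holds with unit values, $0/1$ constraint coefficients and arbitrarily large capacities.*

Suppose that $\beta=1$ and the only constraint is a budget of $k$. The algorithm in the proof then skips $n/e$ items and accepts each later item that is among the $k$ best so far. This is the acceptance rule of VIRTUAL+. With one constraint and large $k$, Kleinberg's algorithm beats it. With arbitrarily many constraints, no algorithm beats its generalization.

## 5 Small Classes and Unbounded Losses

In this section $\Phi=\emptyset$ and $\beta=\infty$.

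**Q1: When is an online attacker as strong as an offline one?** RESOLVE adapts to the complexity of the class without modification.

**Theorem 3.**

*(a) If $|\mathcal F|=m$, RESOLVE has fool rate at least $\rho-(1.3+\sqrt{8\ln m})/\sqrt k$.*

*(b) If the functions $v_f$ are binary and have VC dimension $d\ge1$, its fool rate is at least $\rho-O(\sqrt{d/k})$.*

*(c) For $1\le d\le k/36$, there are $2^{d+1}$ classifiers and a fixed attack for which every online algorithm falls at least $\sqrt{d/k}/384$ below the offline rate on some stream.*

In the worst case over classes, the gap therefore vanishes exactly when the VC dimension is $o(k)$.

**Q2: What if the loss is unbounded?** Mladenovic et al. (2022) score items by cross-entropy and measure performance by a competitive ratio. For arbitrary unbounded values, no guarantee independent of the class is possible.

**Theorem 4.** *Consider a fixed attack, $m$ models and values in $[0,\infty)$. For every $k$, a polynomial-time online algorithm obtains expected value at least $\mathrm{OPT}(\mathcal D,k)/(64\sqrt m)$ against every model. No online algorithm guarantees a ratio above $2/\sqrt m$.*

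## 6 Conclusion

The optimal guarantee for online attacks on an unknown model and an unknown detector is the curve (2). RESOLVE attains it using an offline solver for (1). This is a linear program for finite ensembles, but may be intractable for other classes. We have not determined the optimal lower-order term. We also leave open the case of a defender who chooses the model after seeing the attacks.

## Ethics Statement

The results show that streaming data and a secret model give limited protection against an attacker who is already strong offline. They introduce no new method for crafting perturbations.

## Reproducibility Statement

The paper contains no experiments. All proofs follow in the appendices, and the outside results they use are stated in §A.

## A Proof of the Fool Rate of RESOLVE

The appendices use three standard facts.

- **(F1)** Let $Y$ and $Y'$ be sums of $j$ draws from a finite population of vectors, without and with replacement. Then $\mathbb E\psi(Y)\le\mathbb E\psi(Y')$ for convex $\psi$ (Hoeffding, 1963; Gross and Nesme, 2010). For a population in $[0,1]$, this gives $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2j/8}$.
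- **(F2)** If $\mathbb Ee^{sY_j}\le e^{s^2\sigma^2/2}$ for all $s\ge0$ and $j\le m$, then $\mathbb E\max_jY_j\le\sigma\sqrt{2\ln m}$.
- **(F3)** For $K$ independent draws $Y_j\sim\mu$ and a binary class of VC dimension $d\ge1$, we have $\mathbb E\sup_v|\sum_jv(Y_j)-K\mu(v)|=O(\sqrt{dK})$ (Vershynin, 2018, §8.3).

The following is the backward argument of Kesselheim et al. (2014).

**Lemma 1.** *Fix a plan $x(S)$ for every $S\subseteq\mathcal D$, and generate proposals as in step 2 of Algorithm 1. Let $\mathcal G_i$ be generated by $S_i$ and by the items and coins of all steps after $i$. For any function $u(z,a)$, counted as zero when nothing is proposed,*
$$\mathbb E[u(\text{proposal at step }i)\mid\mathcal G_i]=\frac1i\sum_{z,a}x(S_i)_{z,a}\,u(z,a).$$
*If $|x(S)|\le k|S|/n$ for all $S$, the total number $K$ of proposals satisfies $\mathbb E(K-k)^+\le\sqrt k/2$.*

*Proof.* Given $\mathcal G_i$, the item $z_i$ is uniform on $S_i$ and the plan $x(S_i)$ is fixed. This proves the identity.

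Take $u=1$. Given all later proposals, step $i$ proposes with probability at most $k/n$. Reading the steps backward, $K$ is therefore stochastically dominated by $K'\sim\mathrm{Bin}(n,k/n)$. Finally, $\mathbb E(K'-k)^+=\frac12\mathbb E|K'-k|\le\sqrt k/2$. ∎

**Proof of Theorem 1.** We apply Lemma 1 conditionally on $T$ and the tags, with $x(S)=0$ when $|S|\le T$. The probability $p_i=\mathbb P(i>T)$ equals the length of $[i-1,i]\cap[ne^{-\beta},n]$.

**Risk.** Every plan has risk at most 1 under every detector. The expected risk of all proposals is therefore at most
$$\sum_i\frac{p_i}{i}\le\int_{ne^{-\beta}}^n\frac{ds}{s}=\beta.$$

**Value of one plan.** Let $x^*$ be optimal for $\mathrm{OPT}(\mathcal D,k)$, and let $x^*_i$ be its restriction to $S_i$. Put
$$t_i=i/n,\qquad X_i=|x_i^*|,\qquad M_i=\mathbb E\inf_fV_f(x_i^*).$$
Scaling $x_i^*$ down to mass at most $kt_i$ makes it feasible at step $i$. Since values are at most 1, this costs each model at most $(X_i-kt_i)^+$.

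The indicators of $z\in S_i$ are negatively correlated, and each item has mass at most 1. Hence $\operatorname{Var}X_i\le kt_i(1-t_i)$. Also $\mathbb EX_i\le kt_i$, so $\mathbb E(X_i-kt_i)^+\le\frac12\sqrt{\operatorname{Var}X_i}$. It follows that
$$\mathbb E\,\mathrm{OPT}(S_i,kt_i)\ge M_i-\tfrac12\sqrt{kt_i(1-t_i)}.$$

**Summing over steps.** The error terms satisfy
$$\sum_i\frac{\sqrt{kt_i(1-t_i)}}{2i}\le\frac{\sqrt k}{2}\int_0^1\sqrt{\frac{1-t}{t}}\,dt=\frac\pi4\sqrt k.$$
Discarding the proposals beyond the budget costs at most $\sqrt k/2$ in expectation. Since $\pi/4+1/2<1.3$, Lemma 1 gives, against every $f$,
$$\mathbb E[\text{value submitted}]\ge\sum_i\frac{p_iM_i}{i}-1.3\sqrt k.\tag{3}$$

For all $f$ simultaneously, $V_f(x_i^*)\ge\rho k-(|x^*|-X_i)$. The unseen mass $|x^*|-X_i$ has mean at most $(1-t_i)k$. As $M_i\ge0$, we get $M_i\ge k(t_i-(1-\rho))^+$. The sum in (3) is thus at least
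$$k\sum_i\frac{p_i}{n}\Big(1-\frac{1-\rho}{t_i}\Big)^+\ge k\,g_\beta(\rho),$$
because the integrand in (2) is nondecreasing. ∎

## B Proofs of Theorem 2 and Corollary 1

Put $\varepsilon=1-\rho$ and $\tau=\max\{\varepsilon,e^{-\beta}\}$. If $\tau=0$ there is nothing to prove. Otherwise set
$$r=\tau k,\quad G=\lceil k^{1/3}\rceil,\quad L=k^2,\quad b=\lceil k/G\rceil,\quad n=GLb\le2k^3.$$
Choose a prime $q\in(k,2k]$ and let $N=nGL(k+1)+k$. Let $\mathbf e$ be the first basis vector of $\mathbb F_q^N$.

### B.1 The Hard Stream

There are $G$ *levels*. Each level has $L$ *blocks*, and each block has $b$ items numbered $1,\dots,b$. For each level $h\in\{1,\dots,G\}$, choose one of its blocks $\theta_h$ uniformly and independently. The items of these blocks are *genuine*, and all others are *decoys*. We may reveal the level, block and number of each item to the algorithm.

Each item is a matrix whose rows lie in $\mathbb F_q^N$. For every item $z$, say of level $h$, and every block $B$ of any level, draw a polynomial $P_{z,B}$ of degree at most $\lfloor r/h\rfloor$. All coefficients are independent and uniform in $\mathbb F_q^N$. Distribute its values as follows.

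- Item number $u$ of $B$ receives the row $P_{z,B}(u)$.
- Item $z$ receives the row $P_{z,B}(0)+\mathbf e$ if it is genuine, and $P_{z,B}(0)$ otherwise.

Every item receives $R=n+GL$ rows, listed in a fixed order.

Models are indexed by the vectors $w\in\mathbb F_q^N$ with $\langle w,\mathbf e\rangle=1$. We say that $w$ *resists* $z$ if $w$ is orthogonal to every row of $z$. This class does not depend on the random choices above.

**Lemma 2.**

*(a) Every model resists at most $r$ genuine items.*

*(b) With probability at least $1-2^{-k}$, some model $w^\circ$ resists exactly the decoys.*

*(c) If a fixed set $S$ contains at most $r/h$ items of every block, the rows of the items in $S$ are jointly independent of $\theta_h$.*

*Proof.* (a) Among the genuine items resisted by $w$, if there are any, let $z$ have the highest level $h$. Suppose that $w$ resists more than $r/h$ items of a block $B$. The scalar polynomial $\langle w,P_{z,B}(\cdot)\rangle$ then has more than $\lfloor r/h\rfloor$ roots, so it is zero. Hence $\langle w,P_{z,B}(0)+\mathbf e\rangle=1$, contradicting that $w$ resists $z$. Thus $w$ resists at most $r/h$ items in each of the genuine blocks of levels $1,\dots,h$, and none in higher genuine blocks.

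(b) The span of all coefficients has dimension at most $N-k$, and its law is invariant under invertible linear maps. It therefore contains $\mathbf e$ with probability at most $q^{-k}$. If it does not, some $w^\circ$ is orthogonal to this span and satisfies $\langle w^\circ,\mathbf e\rangle=1$. This model resists every decoy and no genuine item.

(c) Condition on $\theta$. Rows from different polynomials are independent, and only the polynomials $P_{z,B}$ with $z$ of level $h$ give rows that involve $\theta_h$. For such a polynomial, $S$ holds its values at no more than $\lfloor r/h\rfloor$ nonzero points, and possibly its shifted value at zero. By interpolation, its values at up to $\lfloor r/h\rfloor+1$ distinct points are independent and uniform. Shifting one of them does not change their law. So the conditional law of the rows does not depend on $\theta_h$, and the claim follows because the coordinates of $\theta$ are independent. ∎

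### B.2 Counting Genuine Attacks

**Lemma 3.** *Suppose that an online algorithm, with or without a budget, attacks $A$ items, of which $A_{\rm gen}$ are genuine. Then*
$$\mathbb EA_{\rm gen}\le k\Big(1-\tau-\tau\ln\frac1\tau\Big)+\frac{\mathbb EA}{L}+O\big(k^{2/3}\sqrt{\ln k}\big).$$
*The same bound holds conditionally on the event in Lemma 2(b).*

*Proof.* Suppose that $z_i$ has level $h$. Call step $i$ *blind* if $S_i$ contains at most $r/h$ items of every block. This depends only on the arrival order.

**Blind steps.** Fix the order. By Lemma 2(c), the decision at a blind step is independent of $\theta_h$. An item attacked at such a step is therefore genuine with probability $1/L$. These steps contribute at most $\mathbb EA/L$.

**Other steps.** Let
$$Z=\max_{i,B}\big|\,|S_i\cap B|-bi/n\,\big|.$$
Each $|S_i\cap B|$ is a sum of $b$ draws without replacement from a $0/1$ population, obtained by drawing the positions of the items of $B$. By (F1) and (F2), $\mathbb EZ\le\sqrt{(b/2)\ln(2nGL)}$.

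Fix $h$, and consider the first step at which some block has more than $r/h$ arrivals. If there is none, every step of level $h$ is blind. Otherwise, every block has more than $r/h-2Z$ arrivals by that step. In both cases, at most $(b-r/h)^++2Z+1$ genuine items of level $h$ arrive at steps that are not blind.

Since $b\le k/G+1$,
$$\sum_{h=1}^G\Big(b-\frac rh\Big)^+\le G+\frac kG\sum_{h=1}^G\Big(1-\frac{\tau}{h/G}\Big)^+\le G+\frac kG+k\int_\tau^1\Big(1-\frac\tau t\Big)dt.$$
The integral equals $1-\tau-\tau\ln(1/\tau)$. The remaining terms total $2G+k/G+2G\,\mathbb EZ=O(k^{2/3}\sqrt{\ln k})$.

Conditioning on the event in Lemma 2(b) changes $\mathbb EA$ and $\mathbb EA_{\rm gen}$ by at most $n2^{-k}=O(1)$. ∎

### B.3 Proof of Theorem 2

Define
$$v_w(z)=1-\frac\varepsilon\tau\,\mathbf 1\{w\text{ resists }z\}.$$
If $\tau=\varepsilon$, use no detectors. Otherwise $\beta=\ln(1/\tau)$, and we include for each $w$ the detector
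$$c_w(z)=\frac1r\,\mathbf 1\{w\text{ resists }z\}.$$

**Offline rate.** There are $Gb\ge k$ genuine items. By Lemma 2(a), any $k$ of them have value at least $k-r\varepsilon/\tau=\rho k$ for every model, and risk at most 1 for every detector.

**Online rate.** Condition on the event in Lemma 2(b), which does not involve the order. Against $w^\circ$, the algorithm earns
$$A_{\rm gen}+(1-\varepsilon/\tau)(A-A_{\rm gen}).$$
If $\tau=\varepsilon$, the second term is zero. Otherwise, safety against the detector $c_{w^\circ}$ on each stream gives $\mathbb E(A-A_{\rm gen})\le\beta r$. In both cases, the second term has mean at most $k(\tau-\varepsilon)\ln(1/\tau)$.

By Lemma 3 with $A\le k$, the expected total is at most
$$k\Big(1-\tau-\varepsilon\ln\frac1\tau\Big)+O\big(k^{2/3}\sqrt{\ln k}\big)=k\,g_\beta(\rho)+O\big(k^{2/3}\sqrt{\ln k}\big).$$
This is an average over streams, so some stream satisfies the same bound.

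**Feedback.** Suppose that the algorithm is told whether each attacked item is genuine. This is at least as informative as the outcome against $w^\circ$. At a step that is not blind, it could compute this bit itself, by interpolating $P_{z,B}(0)$ from a block with more than $r/h$ arrivals.

Simulate the algorithm without feedback, computing the bit at those steps and answering "decoy" at blind steps. The two runs agree until a genuine item is attacked at a blind step. By the proof of Lemma 3, this has probability at most $k/L=1/k$. Feedback therefore adds at most 1 to the bound on $\mathbb EA_{\rm gen}$, and the rest of the argument is unchanged.

**Networks.** Let $\tau=\varepsilon$, so that values are binary. An input consists of a matrix $X\in\{0,\dots,q-1\}^{R\times N}$ and a bit $s$. Clean inputs have $s=0$ and label 0, and the attack sets $s=1$. Let $f_w$ output 1 exactly when
$$\sum_{j=1}^R\mathbf 1\{q\nmid\langle X_j,w\rangle\}+R(s-1)>\tfrac12.$$
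This classifier is correct on clean inputs, and is fooled exactly by the attacks it does not resist. Each inner product is an integer in $[0,Nq^2]$. Every function on those integers is a linear combination of $O(Nq^2)$ ReLUs. So $f_w$ has one hidden layer of size $\mathrm{poly}(k)$. ∎

### B.4 Proof of Corollary 1

Run Algorithm 1 without the mass constraint in step 1 and without the cap in step 3. It is $\beta$-safe, as in §A. The restriction of an optimal plan to $S_i$ is feasible and has expected value $(i/n)\mathrm{OPT}$. By Lemma 1, the algorithm earns at least $\sum_ip_i\,\mathrm{OPT}/n=(1-e^{-\beta})\mathrm{OPT}$.

For the converse, use §B.3 with $\varepsilon=0$ and $\tau=e^{-\beta}$. All values equal 1, each constraint allows $r=\tau k$ resisted items, and $\mathrm{OPT}\ge k$. Safety and Lemma 3 give
$$(1-1/L)\,\mathbb EA\le\beta\tau k+k(1-\tau-\beta\tau)+o(k)=(1-e^{-\beta})k+o(k).$$
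Let $k\to\infty$. ∎

## C Proof of Theorem 3

**Parts (a) and (b).** In the notation of §A, we have $M_i\ge t_i\rho k-\Delta_i$, where
$$\Delta_i=\mathbb E\sup_f\big(t_iV_f(x^*)-V_f(x_i^*)\big).$$
In both parts there are only finitely many distinct value vectors on $\mathcal D$. Let $Y_1,\dots,Y_i$ be independent. Each equals $(z,a)$ with probability $x^*_{z,a}/n$, and otherwise equals a null attack of value zero. By (F1) and Jensen's inequality,
$$\Delta_i\le\mathbb E\sup_f\sum_{j\le i}\big(\mathbb Ev_f(Y_j)-v_f(Y_j)\big).$$

For (a), use $e^{-y}\le1-y+y^2/2$ for $y\ge0$, together with $\mathbb Ev_f(Y_j)^2\le k/n$. Each sum then satisfies the hypothesis of (F2) with $\sigma^2=kt_i$. Hence $\Delta_i\le\sqrt{2kt_i\ln m}$.

For (b), let $K$ count the non-null draws, so that $\operatorname{Var}K\le\mathbb EK\le kt_i$. Applying (F3) conditionally on $K$ gives
$$\Delta_i\le\mathbb E|K-\mathbb EK|+O(\mathbb E\sqrt{dK})=O(\sqrt{dkt_i}).$$

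Both claims follow from (3), since $p_i=1$ and $\sum_i\sqrt{t_i}/i\le2$.

**Part (c).** We combine $d$ independent two-point tests, in the spirit of Agrawal et al. (2014). Put $D=\lfloor\sqrt{k/(36d)}\rfloor\ge\sqrt{k/d}/12$ and $Q=8D^2$.

Models are pairs $(s,p)\in\{\pm1\}^d\times\{0,1\}$. An item has a group $j\le d$, a sign $\sigma$ and a bit $\pi$, and is *heavy* or *light*.

- A heavy item fools $(s,p)$ exactly when $s_j=\sigma$ or $p=\pi$.
- A light item fools $(s,p)$ exactly when $s_j=\sigma$ and $p=\pi$.

Draw $\theta\in\{\pm1\}^d$ uniformly. For each $j$ and $\pi$, include $Q-D$ heavy items of sign $\theta_j$, $Q+D$ heavy items of sign $-\theta_j$, and $2D$ light items of each sign. Add $k-4d(Q+D)\ge0$ items that fool every model.

Let $O$ consist of all items except the light items of sign $-\theta_j$ in each group $j$. Then $|O|=k$. Each group contributes exactly $3Q+D$ to the value of $O$, for every model. The value of $O$ is thus the same for all models, and is at most $\mathrm{OPT}$.

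Fix a light item of group $j$. With probability $(Q/4+1)/(4Q+1)\ge1/16$, at most $Q/4$ heavy items of its group precede it. Condition on this event, on the other coordinates of $\theta$, and on the positions of all items other than the heavy items of group $j$. The only evidence about $\theta_j$ is then the sequence of types of those preceding heavy items.

At each of these draws, each of the four types has at least $Q/2$ items left, out of at least $3Q$. The counts under the two hypotheses differ by $2D$. Bounding relative entropy by $\chi^2$ divergence at each draw, the total relative entropy is at most
$$\frac Q4\cdot\frac{4(2D)^2}{(Q/2)(3Q)}=\frac13.$$
By Pinsker's inequality, the total variation distance is below $1/2$. The decision on this item therefore disagrees with $O$ with conditional probability at least $1/4$.

There are $8Dd$ light items, so the expected number of disagreements is at least $Dd/8$. Since the algorithm attacks at most $|O|$ items, at least half of its disagreements are missed items of $O$. Against $(\theta,p)$ with $p$ uniform, items of $O$ are worth at least $1/2$ and all others are worth zero. The expected loss is at least $Dd/32\ge\sqrt{kd}/384$, so some $(\theta,p)$ has at least this loss. ∎

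## D Proof of Theorem 4

**Algorithm.** Let $\delta=1/(8\sqrt m)$. We act only at steps with $u=1-i/n<\delta$. At such a step, solve the following linear program over $\lambda\ge0$ and plans $y$ on $S_i$:
$$\max\ \lambda\quad\text{subject to}\quad|y|\le k,\qquad\sum_f(\lambda-V_f(y))^+\le4um\lambda.$$
It is bounded because $4u\le1/2$. At most $8um\le\sqrt m$ models have $V_f(y)<\lambda/2$. For each of these models, take the indicator vector of its $k$ best items in $S_i$, or of all of $S_i$ if $i<k$.

Let $x(S_i)$ be the coordinatewise maximum of $y$ and these vectors. Break ties, propose and submit as in Algorithm 1. Then $|x(S_i)|\le2\sqrt m\,k$, and for every $f$,
$$V_f(x(S_i))\ge\min\{\lambda/2,\ V_f(x_i^*)\}.$$

**Analysis.** Assume $\mathrm{OPT}>0$. The variable $\xi_f=1-V_f(x_i^*)/V_f(x^*)$ is nonnegative, has mean $u$, and satisfies $V_f(x_i^*)\ge(1-\xi_f)\mathrm{OPT}$.

By Markov's inequality, $\sum_f\xi_f\le4um$ with probability at least $3/4$. In that case $y=x_i^*$ is feasible with $\lambda=\mathrm{OPT}$. For a fixed $f$, also $\xi_f\le1/2$ with probability at least $1-2u\ge3/4$. Both events hold with probability at least $1/2$, so $\mathbb EV_f(x(S_i))\ge\mathrm{OPT}/4$.

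The proposal at step $i$ is determined by $\mathcal G_{i-1}$. Fewer than $\delta n$ active steps precede it, and each has index above $7n/8$. By Lemma 1, the expected number of earlier proposals given $\mathcal G_{i-1}$ is at most
$$\delta n\cdot\frac{2\sqrt m\,k}{7n/8}=\frac{2k}7.$$
So the proposal is submitted with conditional probability at least $1/2$. Each active step therefore earns at least $\mathrm{OPT}/(8n)$ against $f$. There are at least $\delta n$ active steps, which gives $\mathrm{OPT}/(64\sqrt m)$.

**Impossibility.** Choose a model $J$ uniformly. Give every model $k$ *small* items, worth 1 to it and 0 to the others. Give every model except $J$ one *large* item, worth $M$ to it and 0 to the others. Putting mass $\lambda$ on the small items of $J$ and mass $\lambda/M$ on each large item shows that $\mathrm{OPT}\ge k/(1+(m-1)/M)$ for $M\ge k$.

Call a model *open* if no large item for it has appeared. Given the history, $J$ is uniform among the open models. When a given small item of $J$ arrives, the number of open models is uniform on $\{1,\dots,m\}$.

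Steps with at most $\sqrt m$ open models therefore contain at most $k/\sqrt m$ small items of $J$ in expectation. At any other step, an attack has expected value at most $1/\sqrt m$ against $J$. The total is at most $2k/\sqrt m$ on average over $J$, and hence for some $J$. Let $M\to\infty$. ∎

## E Related Work

**Adversarial attacks.** The stream, the attack budget and the online fool rate are from Mladenovic et al. (2022). The max-min benchmark over a class of models is from Bose et al. (2020).

**Random-order programs.** Kesselheim et al. (2014), Agrawal and Devanur (2015) and Gupta and Molinaro (2016) obtain near-optimal solutions when capacities are large compared with the logarithm of the number of constraints, or of the column sparsity. Hajiaghayi et al. (2022) do the same for max-min allocation. Theorem 3 belongs to this regime and uses established techniques. Theorems 1 and 2 concern the opposite regime.

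Cohen et al. (2019) prove a logarithmic trade-off related to Corollary 1, between the expected number of retained items and the probability of keeping the best ones. The new content of Corollary 1 is that $1-e^{-\beta}$ remains optimal when every item is negligible in both value and size.

**Max-min selection.** Hu et al. (2025) maximize the smallest expected utility without assuming random order. They show that the ratio is $\Theta(1/m)$ without advice, and obtain square-root dependence on $m$ when aggregate information is given in advance. Theorem 4 uses random order and no advice. Its hard instance hides the bottleneck objective in the same way as the private-item construction of Hajiaghayi et al. (2022). Dütting et al. (2026) obtain a tight ratio of $1/2$ for fair objectives when the distributions are known.

**Secret sharing.** Blocks that look alike appear in the secretary lower bound of Babaioff et al. (2007). Section B uses the threshold scheme of Shamir (1979), in the span-program form of Karchmer and Wigderson (1993). To our knowledge, the nested thresholds $r/h$ and the exact curve (2) are new.
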